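# How many events does an asynchronous sensor need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An event sensor that is read asynchronously must merge consecutive changes into one report. Zhang and Shell model this with a *monoidal variator*, a monoid of events acting on the readings. This paper determines which finite devices have one, and how large it must be. Size is measured against $k$, the largest number of readings reachable from any one reading, and the observation set may be enlarged with unused symbols. For devices that report their current reading, the worst case is $2^{\Theta(\sqrt{k\log k})}$ events, although $k$ suffice if reports need not be merged. For arbitrary tasks that admit a monoidal variator, the worst case is $3^{k/3}$ up to a polynomial factor. If unused symbols are forbidden, both lower bounds persist and $O(k^2 2^k)$ events suffice.

## I. Introduction

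Suppose a pixel reports the changes $+3$ and $-1$ while its consumer is busy. A buffer can replace them by $+2$ without knowing the pixel's intensity. In their theory of sensor eventification, Zhang and Shell [1] capture this ability by requiring the events to form a monoid that acts on the readings. They then study whether a *given* monoid preserves a device's input–output behavior.

A sensor designer has to choose the monoid, and pays for its size in every report. If every change can be undone and at most $k$ readings are reachable from the present one, then counting modulo $k$ tracks the reading. But components fail, material is cut, and packages are opened. After such a change the set of possible futures is different, and the buffer does not know which set applies. We ask:

> If at most $k$ readings can ever follow the present one, how many events are needed for changes to be mergeable?

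A sensor that remembers its last report needs only $\log k$ bits to name the new reading. We show that mergeable reports need $\Theta(\sqrt{k\log k})$ bits in the worst case, when the monoid may also act on symbols that never occur as readings.

### A. Related work

The model comes from [1], which builds on the filters of [2]. That paper proves NP-hardness of minimizing a variator with no algebraic structure. It gives transitive group actions as a sufficient condition for a derivative to exist. It neither characterizes the devices having a suitable monoid nor bounds that monoid's order.

The closest algebraic work concerns existence. García-Marco, Knauer and Mercui-Voyant [3, Thm. 2.2] show that every poset is the reachability order of a monoid action, using a monoid that grows with the poset. Knauer and Puig i Surroca [4, Cor. 3.9] represent sink-free digraphs using as many generators as the maximum out-degree. Here the concern is the order of the whole monoid. For groups, Babai and Sós [5] study how large a Cayley graph must be to contain a given graph as an induced subgraph. Composable changes also underlie change actions [6], and consistent names for paths underlie sense of direction [7]. We know of no earlier bounds in terms of reachable sets.

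Our proofs borrow the path numbering of Ball and Larus [8], a count in the style of Moon and Moser [9], and Gilbert's greedy codes [10].

### B. Organization and a preview of the results

Section II gives the model and two parameters, the reach $k$ and the depth $h$. Section III characterizes the devices with an adequate monoidal variator and bounds its order for arbitrary tasks (Theorem 11). Section IV builds a much smaller variator for devices that only report their reading. Section V proves a matching lower bound, which gives the main result (Theorem 16). The worst-case orders are as follows.

| Task | Unused symbols allowed | Unused symbols forbidden |
|---|---|---|
| Reporting, $h\le\sqrt{k/\log k}$ | $k^{\Theta(h)}$ | $k^{\Theta(h)}$ |
| Reporting, any depth | $2^{\Theta(\sqrt{k\log k})}$ | between $2^{\Omega(\sqrt{k\log k})}$ and $O(k^22^k)$ |
| Any task admitting a variator | $3^{k/3}$, up to a polynomial factor | $2^{\Theta(k)}$ |

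## II. Background: devices and monoidal variators

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

A *device* $F$ is a finite deterministic transition system, possibly with missing transitions, over a finite set $Y(F)$ of *readings*. Each state carries a non-empty set of permitted outputs. The language $\mathcal L(F)$ consists of the strings that can be traced from the initial state, and $\mathcal C(F,s)$ is the output set at the state reached by $s$. A family of strings has a *common output* if these sets intersect. The empty family qualifies.

A device $G$ *output simulates $F$ modulo* a relation if each $s\in\mathcal L(F)$ is related to some string, and every $t$ related to $s$ satisfies $t\in\mathcal L(G)$ and $\mathcal C(G,t)\subseteq\mathcal C(F,s)$.

**Definition 1 (monoidal variator).** A *monoidal variator* for $F$ is a finite monoid $D$ with a right action $\bullet$ on a finite set $X\supseteq Y(F)$. Thus $x\bullet1=x$ and $(x\bullet d)\bullet d'=x\bullet dd'$. Its *order* is $|D|$. It is *strict* if $X=Y(F)$.

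Strict variators are those of [1, Def. 28]. A general one is a strict variator for the same device with unused symbols added to its observation set, which changes neither language nor outputs. Integer offsets acting on a bounded range of intensities use such symbols implicitly.

**Definition 2 (adequate).** A *summary* of $y_0y_1\dots y_m$, for $m\ge1$, is any product $d_1\cdots d_m$ with $y_{i-1}\bullet d_i=y_i$ for all $i$. Relate this string to $y_0d$ for each of its summaries $d$, and relate shorter strings to themselves. The variator is *adequate* if some device output simulates $F$ modulo this relation.

In the terms of [1], the relation is the delta relation followed by the monoid integrator. By [1, Thm. 35], adequacy is equivalent to simulatability when the event sequence may be replaced by any other with the same product.

Call $(y,y')$ a *step* if $y'$ immediately follows $y$ in some string of $\mathcal L(F)$.

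**Lemma 3.** A monoidal variator is adequate if and only if

- **(A1)** $y'\in y\bullet D$ for every step $(y,y')$, and
- **(A2)** for all $y$ and $d$, the strings of $\mathcal L(F)$ that begin with $y$ and have summary $d$ have a common output.

*Proof.* Condition (A1) says that every string of $\mathcal L(F)$ of length at least two has a summary. The output of a simulating device on $yd$ witnesses (A2). Conversely, take the tree device that copies $F$ on strings of length at most one and gives a common output on each $yd$. ∎

**Definition 4 (reach and depth).** Let $R(y)$ be the set of readings reachable from $y$ by zero or more steps. The *reach* of $F$ is $\max_y|R(y)|$. A *component* is a class of mutually reachable readings. The components form a poset $P$ under reachability, and the *depth* of $F$ is the largest number of components in a chain.

Throughout, $F$ has reach at most $k$ and depth at most $h$, with $k\ge2$. The *covers* of a component are those immediately after it in $P$. A component without covers is *terminal*.

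A *reporting device* is one whose output is its latest reading. For these (A2) is automatic, because all the strings in question end in $y\bullet d$.

**Remark 1.** Condition (A1) gives $R(y)\subseteq y\bullet D$, so $|D|$ is at least the reach. Without the monoid requirement, $k$ symbols are enough to name any later reading: let $i$ denote the $i$th element of $R(y)$.

**Remark 2 (passing to components).** Number the readings within each component by distinct elements of $\mathbb Z_k$, so that $Y(F)\subseteq P\times\mathbb Z_k$. If a monoid $E$ acts on $X'\supseteq P$, then $E\times\mathbb Z_k$ acts on $X'\times\mathbb Z_k$. This variator satisfies (A1) provided $\beta\in\alpha\bullet E$ whenever component $\beta$ is reachable from $\alpha$.

## III. Arbitrary tasks: existence and size

**Question 1.** Which devices have an adequate monoidal variator?

**Definition 5 (consistent).** A *walk* is a string $w_0\dots w_n$, with $n\ge1$ and $w_i\in R(w_{i-1})$ for all $i$. Its *samples* are the strings obtained by deleting any selection of $w_1,\dots,w_{n-1}$. Device $F$ is *consistent* if, for every walk, the samples lying in $\mathcal L(F)$ have a common output.

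**Example 1 (counting doors).** A wall sensor reads 1 beside a wall and 0 beside a door. Its task is to give the parity of the number of doors passed. The walk 101 has samples 11 and 101, which demand different outputs, so the device is inconsistent. In contrast, every reporting device is consistent.

**Lemma 6.** A device with an adequate monoidal variator is consistent.

*Proof.* Given a walk, use Remark 1 to choose $d_i$ with $w_{i-1}\bullet d_i=w_i$. Grouping factors shows that $d_1\cdots d_n$ is a summary of every sample. Apply (A2). ∎

For the converse it is enough to remember the route through the components. Say that a variator *traces* $F$ if it satisfies (A1) and, for all $y$ and $d$, a single chain of components contains every reading of every string in $\mathcal L(F)$ that begins with $y$ and has summary $d$.

**Lemma 7.** A variator that traces a consistent device is adequate for it.

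*Proof.* Fix $y$ and $d$ for which the family in (A2) is non-empty. All its strings end in $y\bullet d$. Choose finitely many, $s_1,\dots,s_n$, that exhibit all of their output sets.

Build a string starting with $y$. For each component of the chain in order, append the interior symbols of $s_1$ lying in that component, then those of $s_2$, and so on. Finish with $y\bullet d$. The result is a walk having every $s_i$ as a sample, so consistency gives (A2). ∎

We give two tracing variators. Write $u(\alpha)\le k$ for the number of components reachable from $\alpha$, including itself. If $\alpha$ has $c$ covers, then each cover $\beta$ reaches neither $\alpha$ nor the other covers. Hence
$$u(\beta)\le u(\alpha)-c.\tag{1}$$

**Lemma 8.** Some strict variator of order at most $(k+1)^2\min\{2^{k-1},k^h\}$ traces $F$.

*Proof.* Order the readings and the covers of each component. Let letters $a_1,\dots,a_k,b_1,\dots,b_k$ act on a reading in component $\alpha$ as follows.

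- $a_j$ moves to the $j$th reading of $\alpha$, or to the last if there are fewer than $j$.
- $b_i$ moves to the first reading of the $i$th cover of $\alpha$. If there is no such cover, it moves to the first reading of a fixed terminal component reachable from $\alpha$.

Call $b_{i_1}\cdots b_{i_n}$ *long* if $i_1+\dots+i_n\ge k$ or $n\ge h$. By (1) and the depth bound, a long word always leads to a terminal component. The *truncation* of a word in the $b_i$ is its shortest long prefix, or the whole word if there is none.

Declare two words in all the letters equivalent if their $b$-subwords have the same truncation, and either both end in the same $a_j$ or neither ends in any $a_j$. The empty word is alone in its class, and any word with a long factor is long, so this is a congruence. Equivalent words act identically: the truncation determines the final component, and the ending determines the reading within it. Let $D$ be the quotient monoid.

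At most $\min\{2^{k-1},k^h\}$ words in the $b_i$ are not long. Each truncation is one of these followed by at most one letter, and there are $k+1$ endings. This gives the bound on $|D|$.

Every reachable reading is obtained by moves to covers followed by some $a_j$, so (A1) holds. If a string beginning with $y$ has summary $d$, its readings are visited by running some representative of $d$ from $y$. The components so visited form a chain determined by $y$ and the truncation. ∎

The second construction turns the additive path numbering of [8] into a monoid action.

**Lemma 9.** Some variator of order $O(k^63^{k/3})$ traces $F$.

*Proof.* A *path* is a sequence of components, each a cover of its predecessor. By (1), induction and the inequality $c\le3^{c/3}$, at most $3^{(u(\alpha)-1)/3}$ maximal paths start at $\alpha$. So at most $k3^{k/3}$ paths start there in all.

Let $\Lambda=\{\lfloor(1+1/k)^i\rfloor:i\ge0\}$. It meets $[n,(1+1/k)n]$ for every integer $n\ge1$. For $\alpha$ with covers $\beta_1,\dots,\beta_c$, define the string
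$$W(\alpha)=\alpha\,W(\beta_1)\cdots W(\beta_c)\,\square\cdots\square,$$
using the fewest blanks $\square$ that put its length in $\Lambda$.

Number positions from zero. The non-blank positions of $W(\alpha)$ correspond bijectively to the paths from $\alpha$. A copy of $W(\beta)$ begins at the position of each path ending in $\beta$, so positions add when paths are concatenated. Padding inflates lengths by at most $(1+1/k)^k<3$. All lengths therefore lie in $\Lambda'=\Lambda\cap[1,3k3^{k/3}]$, a set of size $O(k^2)$.

Let $E$ consist of an identity, a zero, and the triples $(n,t,n')$ with $n,n'\in\Lambda'$ and $0\le t\le n-n'$. Put
$$(n,t,n')(n',t',n'')=(n,t+t',n''),$$
and let all other products of triples be zero. This monoid acts on the strings over $P\cup\{\square\}$ with length in $\Lambda'$, together with a fixed point $\bot$. The triple $(n,t,n')$ sends a string of length $n$ to its substring of length $n'$ at *offset* $t$. It sends everything else to $\bot$, and zero sends everything to $\bot$. Give the identity offset 0.

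Identify $\alpha$ with $W(\alpha)$ and apply Remark 2. The resulting variator satisfies (A1) and has the stated order.

If $W(\alpha)\bullet e=W(\beta)$, then $e$ is non-zero and its offset is the position of a path from $\alpha$ to $\beta$. Consequently, the offset of a summary is the position of a path passing through all the components of the summarized string. That path depends only on the first reading and the summary. ∎

**Lemma 10.** For each $m\ge1$, there is a consistent device of reach $3m+2$ whose adequate variators all have order at least $3^m$.

*Proof.* Take a start reading, $m$ layers of three readings, and an end reading. A *route* goes from start to end through one reading of each layer, in order. The language consists of the prefixes of routes. A complete route outputs its own name, and proper prefixes output a fixed symbol.

A walk contains at most one distinct reading from each layer, so at most one of its samples is in the language. The device is therefore consistent. By (A2), the $3^m$ routes have distinct summaries. ∎

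**Theorem 11.** For a device of reach at most $k$, the following are equivalent:

1. It is consistent.
2. It has an adequate monoidal variator.
3. It has a strict adequate monoidal variator of order at most $(k+1)^22^{k-1}$.
4. It has an adequate monoidal variator of order $O(k^63^{k/3})$.

The bound in 4 is optimal up to a polynomial factor.

*Proof.* Combine Lemmas 6–10. ∎

## IV. Reporting devices: forgetting the route

A reporting device needs only the end of the route. Yet an event is interpreted relative to the reading at which it occurs, so it is not clear that earlier events can be discarded.

**Question 2.** Let $\mu(k,h)$ be the least $n$ such that every reporting device of reach at most $k$ and depth at most $h$ has an adequate monoidal variator of order at most $n$. How does $\mu(k,h)$ grow?

We divide the components into bands. A summary will retain detailed information about the current band, and only two indices for each band already left.

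**Lemma 12.** For every integer $L\ge1$, some variator of order at most $k\,4^L(Lk)^{\lceil k/L\rceil}$ satisfies (A1).

*Proof.* Put $m=\lceil k/L\rceil$, and define the *band* of $\alpha$ to be $\lceil u(\alpha)/L\rceil\in[m]$. Let $N(\alpha)$ be the set of components reachable from $\alpha$ and in its band.

Choose $\beta\in N(\alpha)$ minimizing $u$. The other $u(\beta)-1$ components reachable from $\beta$ lie outside $N(\alpha)$. Therefore
$$|N(\alpha)|\le u(\alpha)-u(\beta)+1\le L.$$

Fix a linear order on $P$ extending reachability. Identify $\alpha$ with the $L$-tuple $\langle\alpha\rangle$ that lists $N(\alpha)$ in this order, repeating the last entry as needed. Its first entry is $\alpha$. Let $X'$ consist of a fixed point $\bot$ and all $L$-tuples of components from a single band. Let $E$ be the monoid of transformations of $X'$ generated by the following maps.

- For non-decreasing $f:[L]\to[L]$, the *selection* $f$ sends $(\gamma_1,\dots,\gamma_L)$ to $(\gamma_{f(1)},\dots,\gamma_{f(L)})$.
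- For $i\in[k]$, the *exit* $e_i$ sends $(\gamma_1,\dots,\gamma_L)$ to $\langle\beta\rangle$, where $\beta$ is the $i$th component reachable from $\gamma_1$. If $\beta$ does not exist or is not in a lower band, the image is $\bot$.

Suppose $\beta$ is reachable from $\alpha$. If they share a band, then $N(\beta)\subseteq N(\alpha)$ and a selection sends $\langle\alpha\rangle$ to $\langle\beta\rangle$. Otherwise an exit does. Thus Remark 2 applies.

The selections form a monoid with $\binom{2L-1}{L}\le4^{L-1}$ elements, so every element of $E$ can be written
$$(f_1e_{i_1})\cdots(f_je_{i_j})\,f.$$
If $j\ge m$, this is the constant map to $\bot$. Each factor $f_te_{i_t}$ depends only on the pair $(f_t(1),i_t)$. Hence
$$|E|\le1+4^{L-1}\sum_{j<m}(Lk)^j\le4^L(Lk)^m.$$
Remark 2 contributes the remaining factor $k$. ∎

With $L=\lceil\sqrt{k\log k}\,\rceil$, the order is $2^{O(\sqrt{k\log k})}$.

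## V. Reporting devices: a matching lower bound

**Example 2 (unpacking).** Fix $k$ distinct atoms. A *parcel* is an atom or a finite set of parcels. Its *size* is the number of distinct parcels occurring in it at any level, itself included. Atoms and the empty set have *nesting* 1. Any other parcel has nesting one more than the maximum among its members.

A robot senses which parcel it holds. At each moment it either keeps that parcel, or opens it and keeps one member. Let $F_{k,h}$ be the corresponding reporting device on the finitely many parcels of size at most $k$ and nesting at most $h$, with any initial parcel allowed. It has reach at most $k$ and depth at most $h$.

Counting the futures of one parcel forces only $k$ events. To force more, we count the events that tell two parcels apart, and multiply that number with each level of nesting. The count must survive multiplication on the left by the events that led to those parcels. This motivates the next definition, in which $D$ is any finite monoid acting on a set $X$.

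**Definition 13 (separated).** For $d\in D$ and $x,x'\in X$, put
$$\delta_d(x,x')=\bigl|\{\,de: e\in D,\ x\bullet e\ne x'\bullet e\,\}\bigr|.$$
For $r>0$, a set $T\subseteq X$ is *$r$-separated* if $\delta_d(x,x')\ge r$ for every $d\in D$ and all distinct $x,x'\in T\cap(X\bullet d)$.

Taking $e=1$ shows that every set is 1-separated. Also $\delta_d(x,x')\le|D|$ always.

The key lemma says that a point reaching $K$ typical members of a separated set is far from any point chosen in advance.

**Lemma 14.** Let $T$ be $r$-separated, let $v\in X$, and let $K\ge1$. Call $g\in T^K$ *exceptional for $v$* if there are $d\in D$ and $p\in X\bullet d$ such that
$$g_1,\dots,g_K\in p\bullet D\qquad\text{and}\qquad\delta_d(p,v)<Kr/4.$$
At most $|D|^{K+1}\,2^K\,|T|^{K/2}$ tuples are exceptional for $v$.

*Proof.* Fix $d,c_1,\dots,c_K\in D$. It suffices to show that at most $2^K|T|^{K/2}$ tuples are exceptional with this $d$ and with $g_j=p\bullet c_j$ for all $j$. All such tuples belong to
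$$G=\{g\in T^K:\text{for some }y\in X,\ g_j=y\bullet dc_j\text{ for all }j\}.$$

Define pairwise disjoint subsets of $D$ by
$$\Phi_j=dc_jD\setminus\bigcup_{i<j}dc_iD,$$
and put
$$\rho_j(x,x')=\bigl|\Phi_j\cap\{\,dc_je:e\in D,\ x\bullet e\ne x'\bullet e\,\}\bigr|.$$
Each $\rho_j$ is symmetric. It also satisfies the triangle inequality, since an $e$ distinguishing $x$ from $x''$ distinguishes $x'$ from at least one of them.

*Claim 1. If $g,g'\in G$ first differ at position $j$, then $\rho_j(g_j,g'_j)\ge r$.*

The points $g_j$ and $g'_j$ are distinct members of $T\cap(X\bullet dc_j)$. So at least $r$ elements have the form $dc_je$ with $g_j\bullet e\ne g'_j\bullet e$. We show that all of them lie in $Φ_j$. Suppose instead that $dc_je=dc_ie'$ for some $i<j$. With $y$ witnessing $g\in G$,
$$g_j\bullet e=y\bullet dc_je=y\bullet dc_ie'=g_i\bullet e'.$$
Likewise $g'_j\bullet e=g'_i\bullet e'$. Since $g_i=g'_i$, we get $g_j\bullet e=g'_j\bullet e$, a contradiction.

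*Claim 2. If $g_j=p\bullet c_j$ for all $j$, then $\delta_d(p,v)\ge\sum_j\rho_j(g_j,v\bullet c_j)$.*

An element counted in the $j$th term is $d(c_je)$ with $p\bullet c_je\ne v\bullet c_je$. It is therefore counted by $\delta_d(p,v)$. No element is counted in two terms, because the $\Phi_j$ are disjoint.

Now associate with each exceptional tuple the set
$$I(g)=\{\,j:\rho_j(g_j,v\bullet c_j)\ge r/2\,\}.$$
By Claim 2, $|I(g)|<K/2$. Suppose two distinct exceptional tuples have the same set $I$ and agree on it. Their first difference is at some $j\notin I$, where
$$\rho_j(g_j,g'_j)\le\rho_j(g_j,v\bullet c_j)+\rho_j(g'_j,v\bullet c_j)<r.$$
This contradicts Claim 1. So an exceptional tuple is determined by $I$ and its entries on $I$, which leaves at most $2^K|T|^{K/2}$ possibilities. ∎

The exceptional tuples are so rare that an exponentially large family of new parcels can be assembled from one small pool of old ones. Sharing the pool keeps the reach small.

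**Lemma 15.** Let $\sigma\ge2$, $K\ge9\sigma$ and $m\ge1$ be integers with
$$k\ge1+6\sigma+8Km,\qquad h\ge m+2.$$
Every monoidal variator satisfying (A1) for $F_{k,h}$ has order at least $\min\{2^\sigma,(K/4)^m\}$.

*Proof.* Assume $|D|\le2^\sigma$, and put $n=2^{6\sigma}$.

First choose a code $Z\subseteq\{0,1\}^{4K}$ of exactly $n$ words, any two differing in at least $K$ positions. The greedy method [10] provides one. Indeed, Hoeffding's inequality [11] gives $\Pr[\mathrm{Bin}(4K,\frac12)\le K]\le\exp(-K/2)$. Each chosen word thus excludes at most that fraction of the cube, and $\exp(K/2)\ge\exp(4.5\sigma)\ge n$.

For $i=0,\dots,m$, we construct

- a set $U_i$ of at most $6\sigma+8Ki$ parcels, each of nesting at most $i+1$, that contains all members of its parcels, and
- a $(K/4)^i$-separated family $T_i$ of exactly $n$ subsets of $U_i$.

Every subset of such a $U_i$ has size at most $|U_i|+1\le k$ and nesting at most $i+2\le h$. It is therefore a reading.

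Let $U_0$ consist of $6\sigma$ atoms, and let $T_0$ consist of all its subsets.

Given $U_i$ and $T_i$ with $i<m$, write $r=(K/4)^i$. Choose $8K$ parcels $t_{j,a}$, for $j\in[4K]$ and $a\in\{0,1\}$, independently and uniformly from $T_i$. Add them to $U_i$ to form $U_{i+1}$, which has the required properties for every outcome. For $z\in Z$, define the reading
$$p_z=\{\,t_{j,z_j}:j\in[4K]\,\}\subseteq U_{i+1}.$$

Say that an ordered pair of distinct codewords $(z,z')$ *fails* if some $d$ has $p_z\in X\bullet d$ and $\delta_d(p_z,p_{z'})<Kr/4$. To bound the probability of failure, choose $K$ positions where $z$ and $z'$ differ. Condition on all the random choices except the $K$ parcels $t_{j,z_j}$ at those positions.

The point $p_{z'}$ is now fixed, and the remaining choices form a uniform tuple $g\in T_i^K$. Its entries are members of $p_z$, so they lie in $p_z\bullet D$ by (A1). Failure therefore makes $g$ exceptional for $p_{z'}$. By Lemma 14, and since $K\ge18$, this has probability at most
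$$|D|^{K+1}\,2^K\,n^{-K/2}\le2^{\sigma(K+1)+K-3\sigma K}\le2^{\sigma-\sigma K}\le2^{-17\sigma}.$$

There are fewer than $n^2=2^{12\sigma}$ ordered pairs, so in some outcome none fails. Taking $d=1$ shows that the $p_z$ are then distinct. They form a $(Kr/4)$-separated family, which we take as $T_{i+1}$.

Finally, distinct $x,x'\in T_m$ satisfy $(K/4)^m\le\delta_1(x,x')\le|D|$. ∎

**Theorem 16.** For all $k\ge2$ and $h\ge1$, with absolute implied constants,
$$\log\mu(k,h)=\Theta\Bigl(\min\bigl\{\,h\log k,\ \sqrt{k\log k}\,\bigr\}\Bigr).$$
If only strict variators are allowed, the lower bound still holds, and the upper bound holds whenever $h\le\sqrt{k/\log k}$.

*Proof.* For reporting devices, adequacy is (A1). Lemma 8 gives the upper bound $O(h\log k)$ with a strict variator, and Lemma 12 gives $O(\sqrt{k\log k})$.

For the lower bound, a cycle of $k$ readings gives $\mu(k,h)\ge k$ by Remark 1. This settles the cases where $h\le2$ or $k$ is bounded by a constant. Otherwise put
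$$m=\min\Bigl\{h-2,\ \bigl\lfloor\sqrt{k/\log k}\bigr\rfloor\Bigr\},\qquad K=\Bigl\lfloor\frac{k}{10m}\Bigr\rfloor,\qquad\sigma=\Bigl\lfloor\frac{m\log k}{100}\Bigr\rfloor.$$
For $k$ above an absolute constant, we have $\sigma\ge2$ and
$$K\ge\tfrac1{10}\sqrt{k\log k}-1\ge9\sigma,$$
$$1+6\sigma+8Km\le1+0.06\sqrt{k\log k}+0.8k\le k.$$
Also $(K/4)^m\ge k^{m/3}\ge2^\sigma$. Lemma 15 gives $\log\mu(k,h)\ge\sigma=\Omega(m\log k)$, which is the claimed bound. ∎

Storing a route through $h$ components as a plain list takes $O(h\log k)$ bits. Up to depth $\sqrt{k/\log k}$, then, no way of merging events improves on that list by more than a constant factor in the worst case. Greater depth adds only a constant factor to the number of bits, provided unused symbols are allowed.

**Remark 3.** The lower bound uses only (A1). It holds for every device with the steps of $F_{k,h}$, whatever its outputs.

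**Remark 4.** These results make [3, Thm. 2.2] quantitative. Consider finite posets whose principal up-sets have at most $k$ elements. The action in Lemma 8 satisfies $y\bullet D=R(y)$, so each such poset is the reachability order of an action of a monoid with $O(k^22^k)$ elements. By Theorem 16, some require $2^{\Omega(\sqrt{k\log k})}$ elements.

## VI. Summary and Outlook

A device can be eventified asynchronously exactly when the samples of each walk agree on an output. When it can, the number of events needed is bounded in terms of its reach alone. With unused symbols allowed, a report takes $\frac{\log3}{3}k+O(\log k)$ bits for the hardest tasks, and $\Theta(\sqrt{k\log k})$ bits for the hardest reporting devices.

One gap remains. For strict variators and reporting devices of unrestricted depth, we have shown only that the number of bits lies between $\Omega(\sqrt{k\log k})$ and $k+O(\log k)$. Closing it would reveal whether symbols that a sensor never produces can substantially shorten its reports. Our lower bound also uses a very large set of readings, and the best bound in terms of both $k$ and $|Y(F)|$ is left open.

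## References

[1] Y. Zhang and D. A. Shell. An abstract theory of sensor eventification. arXiv:2407.00563, 2024.

[2] F. Z. Saberifar, S. Ghasemlou, J. M. O'Kane and D. A. Shell. Set-labelled filters and sensor transformations. *Robotics: Science and Systems*, 2016.

[3] I. García-Marco, K. Knauer and G. Mercui-Voyant. Cayley posets. arXiv:1908.09308, 2019.

[4] K. Knauer and G. Puig i Surroca. On monoid graphs. arXiv:2110.00993, 2021.

[5] L. Babai and V. T. Sós. Sidon sets in groups and induced subgraphs of Cayley graphs. *European Journal of Combinatorics* 6, 1985.

[6] M. Alvarez-Picallo and C.-H. L. Ong. Change actions: models of generalised differentiation. *FoSSaCS*, 2019.

[7] P. Flocchini, B. Mans and N. Santoro. Sense of direction: definitions, properties, and classes. *Networks* 32, 1998.

[8] T. Ball and J. R. Larus. Efficient path profiling. *MICRO-29*, 1996.

[9] J. W. Moon and L. Moser. On cliques in graphs. *Israel Journal of Mathematics* 3, 1965.

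[10] E. N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal* 31, 1952.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.
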